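# How Much Work Can Advertisers Share? Conditional Time Bounds for Incentivized Social Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized social advertising, a host assigns seed users to $h$ advertisers on a network of size $m$ and pays each seed in proportion to her influence on the topic of the ad. The algorithms of Aslay, Bonchi, Lakshmanan and Lu process the network once per advertiser, although all ads are mixtures of the same $L$ topics. We ask how far this can be improved.

Under the Hitting Set hypothesis, we show that every constant-factor approximation of the host's revenue needs time $(hm)^{1-o(1)}$. Two topics suffice when $h\le m^{1/4}$, and seven suffice when $h\le m$. The bound holds even if every seed is cheap and budgets may be exceeded by any constant factor.

We also give an algorithm for *regular* instances, in which seeds are small relative to budgets, their prices are comparable, and the optimal revenue is a constant fraction of the total budget. For such instances, with fixed $L\ge7$, $h\le m$ and cascades of at most $D$ rounds, the two bounds meet. Under the same hypothesis, any constant ratio below $1-1/e$ takes time $m^{1\pm o(1)}\min\{h,D^{L-1}\}$.

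## 1 Introduction

A social platform runs many campaigns at once on a single follower graph. A campaign is described by a budget, a price per engagement and a short vector of topic weights. One would therefore hope that planning one more campaign costs much less than one more pass over the graph.

**Incentivized social advertising.** Aslay et al. [1] formalized the host's task as Revenue-Maximization (RM). An advertiser's budget pays both for engagements, which are the host's revenue, and for seed incentives, which grow with the seed's influence. No user may endorse two ads. They gave greedy algorithms with instance-dependent guarantees. Han et al. [2] later obtained a ratio of about $1/(h+6)$.

**The cost of many advertisers.** The scalable algorithms of [1] draw a separate sample of reverse-reachable (RR) sets for each ad. Accordingly, that paper counts its experiment with 20 ads and 69 million arcs as one on about 1.4 billion arcs. Yet for a fixed number of topics, the input and the output have size only $O(m+h)$. Ordinary influence maximization can be approximated in nearly linear time [3, 4], and we know of no result that excludes the same for RM.

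**Why sharing fails.** A nearly critical cascade can distinguish two topic mixtures that differ very slightly. A small subnetwork can thus recognize each ad and behave differently for it. Under influence-based incentives, this subnetwork can make almost every user overpriced for a given ad, by connecting her to a large audience that the others reach too. Finding the few well-priced users is then a separate search for each advertiser.

**Contributions and roadmap.** Section 2 fixes the model and the hypotheses. Unless stated otherwise, incentives are proportional to influence.

- Under the Hitting Set hypothesis, a constant-factor approximation needs time $(hm)^{1-o(1)}$, for $h$ up to a power of $m$ given in Table 1. In a narrower range, an approximation within a factor $F<h$ needs time $(hm/F)^{1-o(1)}$ (Section 3, Theorem 1).
- If some users may be unaffordable, the weaker Orthogonal Vectors hypothesis gives the $(hm)^{1-o(1)}$ bound in the same range, for every finite factor and every monotone incentive function (Section 3, Theorem 2).
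- For fixed $L$ and regular instances, any ratio below $1-1/e$ is achievable in time $\tilde O(h+m\min\{h,D^{L-1}\})$. This matches the lower bound in the range of Table 1 (Section 4).

Section 5 reviews related work and Section 6 concludes.

## 2 Problem statement

**Propagation model.** Let $G=(V,E)$ be a directed graph with $n$ nodes and *size* $|V|+|E|\le m$. We use the topic-aware independent cascade model [5] with a constant number $L$ of topics. For a distribution $\gamma$ on the topics, each arc $(u,v)$ is independently *live* with probability $\sum_z\gamma^zp^z_{u,v}$. Thus any affine function from the simplex to $[0,1]$ is a legal arc probability. An arc of probability 1 is *sure*.

The spread $\sigma_\gamma(S)$ is the expected number of nodes reachable from $S$ by live paths of at most $D$ arcs. We call $D$ the *horizon*, and $D=n$ gives the model of [1]. Our hard instances have no simple path longer than $D$, so the lower bounds hold with or without a horizon.

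**Business model.** Advertiser $i\in[h]$ has a topic distribution $\gamma_i$, a cost per engagement $cpe(i)$ and a budget $B_i$. Write $\sigma_i=\sigma_{\gamma_i}$. The revenue and the payment for a seed set $S$ are
$$\pi_i(S)=cpe(i)\,\sigma_i(S),\qquad \rho_i(S)=\pi_i(S)+c_i(S),\qquad\text{where } c_i(S)=\sum_{u\in S}c_i(u).$$
As in [1], incentives are determined by the network: $c_i(u)=\varphi(\sigma_i(\{u\}))$ for a nondecreasing $\varphi\ge0$. They are not supplied as an $h\times n$ table. Incentives are *linear* if $\varphi(x)=\alpha x$ with $\alpha>0$.

**Problem 1 (RM).** Find pairwise disjoint sets $S_1,\dots,S_h\subseteq V$ that maximize $\sum_i\pi_i(S_i)$ subject to $\rho_i(S_i)\le B_i$ for all $i$.

Let $OPT$ be the optimal value and $\mathcal B=\sum_iB_i$.

**Definition 1 (Regularity).** An instance is $(\eta,\Lambda,\Gamma)$-*regular* if, for all $i,u,v$,
$$\rho_i(\{u\})\le\eta B_i,\qquad \rho_i(\{u\})\le\Lambda\,c_i(v),\qquad \mathcal B\le\Gamma\cdot OPT .$$

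**Hypotheses.** Let $\mathcal X,\mathcal Y$ be lists of $N$ subsets of $[d]$. Call $Y\in\mathcal Y$ a *partner* of $X\in\mathcal X$ if $X\cap Y=\emptyset$. Each hypothesis below says that, for every $\nu>0$, no bounded-error randomized algorithm answers its question in time $N^{2-\nu}d^{O(1)}$.

- **Hitting Set (HS):** does every $X\in\mathcal X$ have a partner?
- **Orthogonal Vectors (OV):** does some $X\in\mathcal X$ have a partner?

These follow from the randomized forms of the conjectures in [6], which assert hardness already for $d=O(\log N)$. The notation $\tilde O$ hides polylogarithmic factors.

## 3 Hardness of approximation

For $L\ge2$ put
$$\omega_L=\max\Big\{1,\ \frac{\lfloor L/2\rfloor+3}{L-1}\Big\}.$$

**Table 1: The constant-factor lower bound applies for $h$ up to $m^{1/\omega_L}$.**

| $L$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $1/\omega_L$ | 1/4 | 1/2 | 3/5 | 4/5 | 5/6 | 1 |

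**Theorem 1.** *Assume HS. Fix $L\ge2$, constants $\alpha,\eta,\nu>0$ and $\lambda,F_0\ge1$, and exponents $0\le b<a$ with $\omega_La+4b<1$. Consider instances with linear incentives of rate $\alpha$, size at most $m$, at most $m^a$ advertisers, and no simple path longer than $m^{a/(L-1)}$.*

*No algorithm with running time $O(m^{1+a-b-\nu})$ returns, with probability at least $2/3$, disjoint seed sets such that*
$$\rho_i(S_i)\le\lambda B_i\ \text{ for all } i,\qquad \sum_i\pi_i(S_i)\ge\frac{OPT}{F_0m^b}.$$
*This holds even for $(\eta,O(m^b),8(1+\alpha))$-regular instances with equal budgets and $cpe\equiv1$.*

We first build networks that recognize an ad, then use them to build an RM instance, and finally give the reduction. Throughout, $m$ and $N$ are sufficiently large.

### 3.1 Recognizing an ad

A network with an entry and an exit *conducts* if a live path leads from the entry to the exit.

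**Lemma 1 (Gate).** *Let $1/m\le\delta\le1/4$. One can sample, in time nearly linear in its size, an acyclic network of size $O(\delta^{-3}\log^2m)$ and depth $O(\delta^{-1}\log m)$ whose arcs are either sure or have a common probability $p$. With probability at least $1-2m^{-20}$, the sampled network conducts*

- *with probability at most $m^{-20}$ for every $p\le(1-\delta)/2$, and*
- *with probability at least $1-m^{-20}$ for every $p\ge(1+\delta)/2$.*

*Proof.* Take layers $0,\dots,T$ of $W$ nodes each, where $T=\lceil100\delta^{-1}\ln m\rceil$ and $W=\lceil100\delta^{-2}\ln m\rceil$. Sure arcs lead from the entry to layer 0 and from layer $T$ to the exit. Each node of layer $\ell+1$ chooses two parents in layer $\ell$, independently and uniformly. Each choice creates its own two-arc path from the parent, with one sure arc and one arc of probability $p$.

Let $Z_\ell$ count the nodes of layer $\ell$ reached from the entry. We first take probabilities over both the wiring and the live arcs. Given $Z_\ell$, the variable $Z_{\ell+1}$ is binomial with $W$ trials and success probability $1-(1-pZ_\ell/W)^2$.

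If $p=(1-\delta)/2$, then $\Pr[Z_T>0]\le\mathbb E Z_T\le W(1-\delta)^T\le m^{-40}$.

If $p=(1+\delta)/2$, put $\bar Z_\ell=\min\{Z_\ell,\delta W\}$. Since $p^2\le1/2$,
$$\mathbb E[Z_{\ell+1}\mid Z_\ell]\ge\bar Z_\ell(2p-p^2\delta)\ge(1+\delta/2)\bar Z_\ell .$$
For $\theta=\delta/2$ we have $(1+\theta)(1-e^{-\theta})\ge\theta(1+\theta)(1-\theta/2)\ge\theta$. The binomial moment generating function therefore gives
$$\mathbb E[e^{-\theta Z_{\ell+1}}\mid Z_\ell]\le\exp\big(-(1+\theta)(1-e^{-\theta})\bar Z_\ell\big)\le e^{-\theta\bar Z_\ell}.$$
Also $e^{-\theta\bar Z_{\ell+1}}\le e^{-\theta Z_{\ell+1}}+e^{-\theta\delta W}$ and $\bar Z_0=\delta W$. By induction,
$$\Pr[Z_T=0]\le\mathbb E e^{-\theta\bar Z_T}\le(T+1)e^{-\delta^2W/2}\le m^{-40}.$$

By Markov's inequality, all but a $2m^{-20}$ fraction of wirings have error at most $m^{-20}$ at both values of $p$. Monotonicity in $p$ completes the proof. ∎

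We sample one wiring, use it for every gate, and assume from now on that it has these properties.

Let $h=Q^{L-1}\le m$, with $4LQ\le m$. We identify the ads with the vectors $q\in[Q]^{L-1}$. Ad $q$ puts weight $q_z/(LQ)$ on each topic $z<L$ and the rest on topic $L$.

**Lemma 2 (Switch).** *For every set $A$ of ads one can build an acyclic network of depth $O(Q\log m)$ and size at most $s=O(h^{\omega_L}\log^2m)$. It conducts with probability at least $1-m^{-10}$ for ads in $A$, and at most $m^{-10}$ for the other ads.*

*Proof.* Let $\delta=1/(4LQ)$. To test whether $q_z=v$, place two gates in series, with arc probabilities
$$p_\pm(\gamma)=\frac{1+\delta}2\pm\frac14\Big(\gamma^z-\frac v{LQ}\Big).$$
Both are affine and lie in $[0,1]$ on the whole simplex. If $q_z=v$, both equal $(1+\delta)/2$. Otherwise one is at most $(1-\delta)/2$.

Write $q=(q',q'')$, where $q''$ consists of the last $\lfloor L/2\rfloor$ coordinates. For every possible value of $q'$, build a *left chain* that tests its coordinates in series. For $L=2$ this is a single node. Build a *right chain* for every value of $q''$ in the same way.

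Add sure arcs from the entry to all left chains and from all right chains to the exit. Add a sure arc from the end of left chain $q'$ to the start of right chain $q''$ exactly when $(q',q'')\in A$.

If no gate errs on ad $q$, the only chains that conduct are $q'$ and $q''$. The switch then conducts if and only if $q\in A$. There are $O(Q^{\lfloor L/2\rfloor})=O(m)$ gates, so a union bound gives the error estimate. The size is $O(Q^{\lfloor L/2\rfloor+3}\log^2m+h)$. ∎

### 3.2 The instance

Let $K\ge2$ be an integer with $Kds\le N$, and let $k=K^2$. We encode the list $\mathcal Y$ together with a *table* of sets $X_{i,t}\subseteq[d]$, for $i\in[h]$ and $t\in[k]$.

A *hub* is a star with sure arcs in both directions. The graph has a small hub of $N$ nodes, a large hub of $KN$ nodes, and $k$ blocks. Block $t$ contains:

- a *candidate* $u_{t,Y}$ for every $Y\in\mathcal Y$;
- one *relay* and $N$ *followers*;
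- for every $j\in[d]$, a switch for the set of ads $\{i:j\in X_{i,t}\}$.

The remaining arcs are all sure. Within a block, each candidate points to the relay, and the relay points to the followers. Candidate $u_{t,Y}$ also points to the entry of switch $j$ of its block, for each $j\in Y$. Every switch exit points to the center of the large hub. Every node of every block points to the center of the small hub.

The size is $O(kNd)$, and we will choose the parameters so that it is at most $m$. Simple paths have length $O(Q\log m)$. Every advertiser has $cpe(i)=1$ and budget
$$B=4(1+\alpha)kN .$$

Call $u_{t,Y}$ *good* for $i$ if $Y$ is a partner of $X_{i,t}$, and *bad* otherwise. An allocation *solves* entry $(i,t)$ if $S_i$ contains a candidate of block $t$ that is good for $i$.

**Lemma 3.** *For every ad, all singleton spreads lie in $[N,(K+4)N]$. Good candidates have spread at most $4N$, and bad candidates have spread at least $KN$.*

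*Proof.* Every node surely reaches a whole hub. Outside the large hub, a node reaches at most $2N+2+ds\le4N-1$ nodes.

A good candidate reaches the large hub with probability at most $dm^{-10}$, which adds at most 1 to its spread. A bad candidate points to a switch that conducts with probability at least $1-m^{-10}$. Its spread is therefore at least $N+(1-m^{-10})KN\ge KN$. ∎

In particular,
$$\rho_i(\{u\})\le B/K,\qquad \rho_i(\{u\})\le(1+1/\alpha)(K+4)\,c_i(v)\qquad\text{for all } i,u,v. \tag{1}$$

The next lemma relates revenue to solved entries in both directions. Put $\mu=4\lambda(1+\alpha)/\alpha$ and $C=3+3\mu$.

**Lemma 4.**

*(a) Suppose an allocation gives each advertiser only good candidates, at most one per block. Then it is feasible and earns at least $N$ per seed.*

*(b) Suppose an allocation has all payments at most $\lambda B$ and solves exactly $g$ entries. Then its revenue is at most $2N(g+k)+ChKN$.*

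*Proof.* (a) Spread is subadditive, so each advertiser pays at most $k(1+\alpha)4N=B$. Its seeds reach disjoint sets of $N$ followers.

(b) We have $\lambda B=\alpha\mu kN$. By Lemma 3, $S_i$ has at most $\mu k$ seeds, of which at most $\mu K$ are bad candidates. Suppose $S_i$ solves $g_i$ entries and contains $r_i$ relays.

Candidates have no incoming arcs, so at most $g_i+r_i+\mu K$ relays become active. Every active node therefore belongs to one of four groups:

- the hubs, with at most $2KN$ nodes;
- the switches, with at most $kds\le KN$ nodes;
- the seeds, of which there are at most $\mu k\le\mu KN$;
- the active relays and their followers, at most $2N(g_i+r_i+\mu K)$ nodes.

Hence $\sigma_i(S_i)\le2N(g_i+r_i)+CKN$. The seed sets are disjoint, so $\sum_ir_i\le k$. Summing over $i$ proves (b). ∎

### 3.3 The reduction

An approximation algorithm solves only some of the entries, so we call it repeatedly. There is also a second difficulty. If many entries of a column have the same partner, their advertisers compete for one candidate, and $OPT$ may be small. We remove such popular partners by sampling.

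*Proof of Theorem 1.* Suppose such an algorithm exists. We may assume $\nu<a-b$. Let $\xi<\nu/4$ be a sufficiently small positive constant. We may assume $d\le N^\xi$, since otherwise exhaustive search takes time $Nd^{O(1)}$.

**Parameters.** Set
$$m=\big\lceil N^{(1+2\xi)/(1-2b)}\big\rceil,\quad Q=\Big\lfloor\frac{m^{a/(L-1)}}{\ln^2m}\Big\rfloor,\quad F=F_0m^b,\quad K=\big\lceil\max\{8CF,1/\eta\}\big\rceil .$$
Then $h=Q^{L-1}$ is $m^a$ divided by a polylogarithmic factor, and $k=\Theta(m^{2b})$. From $\omega_La+4b<1$ and $b<a$ we obtain, for small $\xi$ and large $N$,
$$Kds\le N,\qquad hk\le N^{1-\xi},\qquad h\ge16F .$$
The instance has size $O(kNd)=O(mN^{-\xi})\le m$. Its simple paths have length $O(Q\log m)\le m^{a/(L-1)}$. By (1), it satisfies the first two regularity conditions.

**Procedure.** Maintain a list $U$, initially $\mathcal X$. A member is removed only after a partner for it has been verified. We work in phases. A phase that starts with $|U|=M\ge hk$ has two steps.

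1. Draw $\lceil300h\ln N\rceil$ independent uniform members of $U$. For each, scan $\mathcal Y$ for its *first* partner. Then remove from $U$ all sets that are disjoint from a partner so found.
2. While $|U|\ge\max\{M/2,hk\}$, fill the table with $hk$ members of $U$, drawn uniformly without replacement. Run the RM algorithm up to its time limit, and remove the sets in the solved entries.

Once $|U|<hk$, treat its members by exhaustive search. Stop early if the number of calls exceeds $160NF/(hk)$. Answer "every set has a partner" exactly when $U$ ends up empty.

**Correctness.** This answer is never given wrongly. Suppose then that every set has a partner, and group the members of $U$ into classes by their first partner.

Step 1 misses a given class of size at least $M/(100h)$ with probability at most $N^{-3}$. There are $O(\log N)$ phases. So, except with probability $o(1)$, throughout every execution of Step 2 each class holds at most a $1/(50h)$ fraction of $U$.

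Consider a call made in this situation. Say that an entry *collides* if another entry of its column lies in the same class. Each entry collides with probability at most $1/50$. By Markov's inequality, with probability at least $24/25$ at most half of the entries collide.

In that event, for each non-colliding entry $(i,t)$, give advertiser $i$ the candidate $u_{t,Y}$, where $Y$ is the first partner of $X_{i,t}$. These candidates are distinct. Lemma 4(a) yields
$$OPT\ge hkN/2=\frac{\mathcal B}{8(1+\alpha)},$$
so the instance is regular. With probability at least $2/3$, the algorithm then earns at least $hkN/(2F)$ with payments at most $\lambda B$. By Lemma 4(b), $h\ge16F$ and $K\ge8CF$,
$$2Ng\ \ge\ \frac{hkN}{2F}-2Nk-ChKN\ \ge\ \frac{hkN}{4F}.$$

Thus each such call, whatever its history, removes at least $hk/(8F)$ sets with probability greater than $1/2$. The expected number of these calls is at most $16NF/(hk)$. The procedure therefore stops early with probability at most $1/10+o(1)$.

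**Running time.** Step 1 and the final search take $\tilde O(hkNd)=\tilde O(N^{2-\xi}d)$ time in total. Building an instance and checking an output take $\tilde O(m)$ time. All calls together therefore cost
$$\tilde O\Big(\frac{NF}{hk}\,m^{1+a-b-\nu}\Big)=\tilde O\big(Nm^{1-2b-\nu}\big)=\tilde O\big(N^{2+2\xi-\nu}\big).$$
This contradicts HS. ∎

**Discussion.** With $b=0$, Theorem 1 says that the product $hm$ cannot be improved by a polynomial factor. For $L\ge7$ and $a$ close to 1, this is a nearly quadratic lower bound in the input size.

With $b$ close to $a$, it limits very fast algorithms. For $h=m^a$ with $0<a<1/8$, no algorithm with running time $m^{1+o(1)}$ guarantees a fraction $h^{-1+\varepsilon}$ of the optimum for a fixed $\varepsilon>0$, even with two topics. For comparison, the best single advertiser already accounts for a fraction $1/h$.

### 3.4 Unaffordable users

The reduction needed many solvable entries because every advertiser can earn something without solving any. If users may be unaffordable, one solvable entry is enough.

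**Theorem 2.** *Assume OV. Fix $L\ge2$, $0<a<1/\omega_L$, $\nu>0$ and an efficiently computable nondecreasing $\varphi\ge0$. Consider instances of size at most $m$ with at most $m^a$ advertisers, where a single seed's payment may exceed a budget. No bounded-error algorithm decides whether $OPT>0$ in time $O(m^{1+a-\nu})$.*

*Proof.* Assume $\nu<a$, and take $\xi,m,Q,h$ as above with $b=0$, so that $ds\le N$. Split $\mathcal X$ into groups $X_1,\dots,X_h$, padding the last group with repetitions.

For each group, build $d$ switches, where switch $j$ is for the ads $\{i:j\in X_i\}$. Every switch node has a sure arc to a hub of $N$ nodes. Every exit has a sure arc to a hub of $16dN$ nodes. For each $Y\in\mathcal Y$, a node $u_Y$ has an arc of probability $1/(8d)$ to the entry of each switch $j\in Y$. The size is $O(dN)\le m$.

If $X_i\cap Y=\emptyset$, then $\sigma_i(\{u_Y\})\le2+(N+ds)/8\le N/2$. Otherwise $\sigma_i(\{u_Y\})\ge\frac1{8d}\cdot\frac12\cdot16dN=N$. All other nodes have spread at least $N$.

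Set $cpe\equiv1$ and $B_i=N/2+\varphi(N/2)$. Then $OPT>0$ exactly when some set in the group has a partner. With $O(\log N)$ repetitions per group, we decide OV in time $\tilde O\big((N/h)m^{1+a-\nu}\big)=\tilde O(N^{2+2\xi-\nu})$. ∎

## 4 A scalable algorithm

Our switches distinguish about $D^{L-1}$ ads within $D$ rounds. We now show that no network can distinguish many more, and that ads it cannot distinguish can be served together.

**Theorem 3.** *Fix $L\ge1$. Suppose we are given $\varepsilon\in(0,1)$, $\Lambda\ge1$, and an instance with linear incentives and horizon $D$ such that $\rho_i(\{u\})\le\varepsilon^2B_i$ and $\rho_i(\{u\})\le\Lambda c_i(v)$ for all $i,u,v$. In time*
$$(\Lambda/\varepsilon)^{O(1)}\cdot\tilde O\big(h+m\cdot\min\{h,\ D^{L-1},\ m^{(L-1)/2}\}\big)$$
*one can compute an allocation that, with probability at least $2/3$, respects all budgets and earns at least $(1-1/e)\,OPT-O(\varepsilon)\mathcal B$.*

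We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the empty allocation suffices.

### 4.1 Sharing spread estimates

**Lemma 5.** *Let $D_*=\min\{D,\sqrt{m\ln(m/\varepsilon)}\}$. Every $\gamma$ can be rounded to one of $O\big((D_*\ln(m/\varepsilon)/\varepsilon)^{L-1}\big)$ distributions $\hat\gamma$ so that $\sigma_{\hat\gamma}(S)=(1\pm O(\varepsilon))\sigma_\gamma(S)$ for all $S$.*

*Proof.* Let $\delta=\varepsilon/D_*$. Divide $\gamma$ by its largest coordinate and replace entries below $\varepsilon/(Lm^2)$ by zero. Round the others down to powers of $e^{-\delta}$ and normalize. One entry equals 1 before normalization, which gives the count.

Nonempty sets have spread at least 1, so additive errors of $\varepsilon$ are harmless. Zeroing and normalizing changes each arc probability by at most $\varepsilon/m^2$. By coupling, it changes each spread by at most $\varepsilon$.

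The rounding changes each normalized coordinate by a factor in $[e^{-\delta},e^\delta]$. The same holds for each arc probability $p$ and for $1-p$, because both are nonnegative linear forms in $\gamma$. Let $P,P'$ be the laws of the live graph before and after this step, in either order, and let $\sigma,\sigma'$ be their spreads.

Suppose $D_*=D$. Draw a graph from $P$ and keep each live arc with probability $e^{-\delta}$. The result is stochastically dominated by $P'$. A path of at most $D$ arcs survives with probability at least $e^{-\varepsilon}$, so $\sigma'(S)\ge e^{-\varepsilon}\sigma(S)$.

Otherwise, under $P$ the log-likelihood ratio $\ln(P/P')$ is a sum of at most $m$ independent terms $Z\in[-\delta,\delta]$. Each has $\mathbb Ee^{-Z}=1$, so Hoeffding's lemma gives $\mathbb EZ\le\delta^2/2$. By Hoeffding's inequality, the sum exceeds $3\varepsilon$ with probability at most $\varepsilon/m$. Hence $\sigma(S)\le e^{3\varepsilon}\sigma'(S)+\varepsilon$. ∎

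Let $H\le h$ be the number of distinct rounded distributions among the ads.

**RR-sets.** An RR-set consists of the nodes that reach a uniformly random node by a live path of at most $D$ arcs. It meets $S$ with probability $\sigma_{\hat\gamma}(S)/n$ [7]. Generating it takes time proportional to the sum of $1+\text{indegree}$ over its members.

Fix $\hat\gamma$, let $\sigma^*$ be its largest singleton spread, and let $\Upsilon$ be a large constant multiple of $\ln(2mh)$. Draw RR-sets until some node has appeared in $\Upsilon$ of them. This takes $O(\Upsilon m)$ time. By Chernoff bounds, the number drawn is $\theta_0=\Theta(\Upsilon n/\sigma^*)$ with high probability.

Now draw $\theta=\lceil\Lambda^2/\varepsilon^2\rceil\theta_0$ fresh RR-sets. Let $\tilde\sigma(S)$ be $n/\theta$ times the number that meet $S$. Since $\sigma_{\hat\gamma}(S)\le|S|\sigma^*$, the inequality
$$|\tilde\sigma(S)-\sigma_{\hat\gamma}(S)|\le(\varepsilon/\Lambda)\,|S|\,\sigma^* \tag{2}$$
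fails with probability $2e^{-\Omega(\Upsilon|S|)}$. There are at most $n^j$ sets of size $j$. So, with probability at least $0.9$, the estimate of $\theta_0$ and (2) hold for all $S$ and all $H$ distributions.

We condition on this event. Each node then lies in $\tilde O(\Lambda^2/\varepsilon^2)$ sets of each sample, and all the sampling takes $\tilde O(Hm\Lambda^2/\varepsilon^2)$ time.

**Advertiser types.** Discard advertisers with $B_i<\varepsilon\max_jB_j/h$ or $cpe(i)<\varepsilon\alpha$. The latter have $\pi_i(S)\le\varepsilon c_i(S)$, so the total loss is at most $2\varepsilon\mathcal B$. The others satisfy $\varepsilon\le cpe(i)/\alpha\le\Lambda$.

Round $cpe(i)$ and $B_i$ down to powers of $1+\varepsilon$. These two values and $\hat\gamma_i$ define the *type* of $i$. There are $H\cdot(\Lambda/\varepsilon)^{O(1)}\log(2h)$ types. Let $h_t$ be the number of advertisers of type $t$, and put
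$$f_t(S)=cpe_t\cdot\tilde\sigma(S),\qquad \tilde c_t(u)=\alpha\,\tilde\sigma(\{u\}).$$

For $i$ of type $t$, we have $(cpe(i)+\alpha)\sigma^*=O(\Lambda)\min_vc_i(v)$. Lemma 5 and (2) then give an absolute constant $\kappa$ such that
$$|f_t(S)-\pi_i(S)|+|\tilde c_t(S)-c_i(S)|\le\kappa\varepsilon\,\rho_i(S)\qquad\text{for all }S. \tag{3}$$
Let $\tilde B_t$ be $1-\kappa\varepsilon$ times the rounded budget. By (3), every $S$ with $f_t(S)+\tilde c_t(S)\le\tilde B_t$ satisfies $\rho_i(S)\le B_i$.

### 4.2 Sharing seed selection

*Proof of Theorem 3.* We solve a relaxation with one vector per type and round it.

**Relaxation.** For $x\in\mathbb R_{\ge0}^V$, let
$$\bar f_t(x)=cpe_t\,\frac n\theta\sum_R\min\Big\{1,\sum_{u\in R}x_u\Big\},\qquad \psi_t(x)=\min\{\bar f_t(x),\ \tilde B_t-\tilde c_t\cdot x\},$$
where $R$ ranges over the sample used by type $t$. We maximize the concave function $\Psi=\sum_th_t\psi_t(x_t)$ subject to $\sum_th_tx_{t,u}\le1$ for every $u$.

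Let $x^*_t$ be the average indicator vector of the optimal seed sets of type $t$. This point is feasible. Concavity and (3) give $\Psi(x^*)\ge OPT-O(\varepsilon)\mathcal B$.

**Solving the relaxation.** Put $w_{t,u}=f_t(\{u\})+\tilde c_t(u)>0$ and change variables to $y_{t,u}=h_tw_{t,u}x_{t,u}$. Then $\Psi$ is 1-Lipschitz in the $\ell_1$ norm of $y$. Also $\|y^*\|_1\le2\Lambda\mathcal B$, because $w_{t,u}\le2\Lambda c_i(u)$ for $i$ of type $t$.

Let $\Delta(y)$ be the $\ell_1$ distance from $y\ge0$ to the feasible region. It is convex and 1-Lipschitz. For each $u$, a nearest feasible point keeps the types in decreasing order of $w_{t,u}$ until the unit capacity is full. Linear programming duality gives
$$\Delta(y)=\sum_u\max_{\zeta\ge0}\Big(\sum_ty_{t,u}\min\{1,\zeta/w_{t,u}\}-\zeta\Big).$$
The maximizing $\zeta$ is the weight at which the capacity fills, or 0 if it never does. So a supergradient of $\Psi-\Delta$, with entries in $[-2,2]$, can be computed by one pass over the sample for each type.

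We use entropic mirror ascent [8]. Consider a concave function on $\{y\in\mathbb R^r_{\ge0}:\|y\|_1\le A\}$ whose supergradient entries are bounded by a constant. After $J$ iterations, the method finds a point within $O(A\sqrt{\log(r+1)/J})$ of the maximum.

Apply this to $\Psi-\Delta$ with $A=2\Lambda\mathcal B$ and $J=\tilde O(\Lambda^2/\varepsilon^2)$. Then move to a nearest feasible point, which lowers $\Psi$ by at most $\Delta$. We obtain a feasible $x$ with $\Psi(x)\ge OPT-O(\varepsilon)\mathcal B$, in time $(\Lambda/\varepsilon)^{O(1)}\tilde O(Hm)$.

**Rounding.** Independently, each user $u$ picks type $t$ with probability $h_tx_{t,u}$, and then a uniform advertiser of that type. Consider an advertiser of type $t$ that receives the set $S$. It keeps the longest prefix $S'$, in a fixed order, with $f_t(S')+\tilde c_t(S')\le\tilde B_t$. The resulting allocation is feasible.

Let $w=\max_uw_{t,u}=O(\varepsilon^2)\tilde B_t$. Either $S'=S$ or the next seed did not fit, so
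$$f_t(S')\ge\min\{f_t(S),\ \tilde B_t-\tilde c_t(S)\}-w. \tag{4}$$

Write $\psi=\psi_t(x_t)$. We claim that $\mathbb Ef_t(S')\ge(1-1/e)\psi-O(\varepsilon)\tilde B_t$. This is trivial if $\psi\le0$, so assume $\psi>0$. Then $\tilde B_t-\tilde c_t(S)$ has mean at least $\psi$ and variance at most $w\tilde B_t$.

Choose $\tau\in(0,1]$ with $\bar f_t(\tau x_t)=\psi$, and let $S^-$ keep each member of $S$ with probability $\tau$. The inequality $1-e^{-v}\ge(1-1/e)\min\{1,v\}$ and a union bound give
$$(1-1/e)\psi\le\mathbb Ef_t(S^-)\le\psi\le\tilde B_t .$$
By the Efron–Stein inequality and submodularity,
$$\operatorname{Var}f_t(S^-)\le\mathbb E\sum_{u\in S^-}\big(f_t(S^-)-f_t(S^-\setminus\{u\})\big)^2\le w\,\mathbb Ef_t(S^-)\le w\tilde B_t .$$
The expected minimum of two variables is at least the smaller mean minus both standard deviations. Since $f_t(S)\ge f_t(S^-)$, the claim follows from (4).

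Summing over advertisers, the expected estimated revenue is at least $(1-1/e)OPT-O(\varepsilon)\mathcal B$. The estimated revenue always lies in $[0,\mathcal B]$, so it is at least its mean minus $\varepsilon\mathcal B$ with probability at least $\varepsilon/2$. We keep the best of $O(1/\varepsilon)$ roundings, which succeeds with probability $0.9$ and fits in the time bound. By (3), the true revenue is within $\kappa\varepsilon\mathcal B$ of the estimate. Lemma 5 bounds $H$. ∎

### 4.3 Tightness

**Corollary 1.** *Fix $L\ge2$, $\alpha>0$, $0<\beta<1-1/e$ and $\Gamma\ge8(1+\alpha)$. Take a sufficiently small constant $\eta$ and then a sufficiently large constant $\Lambda$. Let $0<x\le1$ and $y>0$, and suppose that*
$$a:=\min\{x,(L-1)y\}\le1/\omega_L,$$
*which always holds for $L\ge7$. Consider $(\eta,\Lambda,\Gamma)$-regular instances with linear incentives, $h\le m^x$ and $D\le m^y$.*

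*Ratio $\beta$ is achievable in time $\tilde O(m^{1+a})$. Under HS, it is not achievable in time $O(m^{1+a-\nu})$ for any $\nu>0$.*

*Proof.* For the upper bound, use Theorem 3 with $\varepsilon=\sqrt\eta$ and $\mathcal B\le\Gamma\cdot OPT$. For the lower bound, assume $\nu<a$ and use Theorem 1 with exponent $a-\nu/2$, $b=0$ and $F_0=1/\beta$. ∎

**Discussion.** For regular instances with $h\le m$, one topic allows nearly linear time, while two topics do not under HS. Some restriction on $h$ is also necessary in Theorem 1. With two topics, Theorem 3 beats $hm$ once $h$ is polynomially larger than $\sqrt m$.

## 5 Related work

**Social advertising.** RM is due to Aslay et al. [1], whose hardness statement is NP-hardness of exact optimization. Han et al. [2] give ratios independent of the network, and their sampling version allows a small budget overshoot. Theorem 1 covers algorithms with such overshoot. Lakhotia and Kempe [9] study multiple campaigns in a model where a budget only caps the revenue collected.

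**Viral marketing.** Borgs et al. [7] introduced RR-sets and proved a query lower bound, which by its nature is at most linear in the input size. The closest superlinear bound that we know is Peng's [10], for fully dynamic influence maximization under the Strong Exponential Time Hypothesis. That bound relies on a changing graph. Here the graph is fixed and all ads are known in advance.

Chen, Lin and Yang [11] share work among topic mixtures by rounding to landmarks. Chen et al. [12] use a phase transition to show that spread is sensitive to small changes in probabilities. They also prove additive and multiplicative perturbation bounds, which Lemma 5 adapts.

**Techniques.** Representing set intersection by paths through one node per element is standard, and appears with the Hitting Set conjecture in [6]. Our switches replace those nodes. Amplifying probabilities by networks goes back to Moore and Shannon [13], and Dubiner and Zwick [14] used percolation for this purpose. Splitting a switch's input into two parts follows Shannon's synthesis of switching circuits [15]. The likelihood-ratio step of Lemma 5 is the composition argument of Dwork, Rothblum and Vadhan [16]. The concave relaxation of coverage and its $1-1/e$ rounding are classical.

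## 6 Conclusions

Under HS, the dependence on $hm$ in the algorithms of [1] cannot be improved polynomially in the worst case, within the range of Table 1. For regular instances in that range, the best running time is $m\min\{h,D^{L-1}\}$ up to subpolynomial factors.

Three questions remain open: (i) the correct exponent for $2\le L\le6$ beyond Table 1; (ii) whether the dependence on $\Lambda$ and the additive error in Theorem 3 can be removed; and (iii) whether Theorem 1 holds when all seeds receive the same incentive.

## References

[1] C. Aslay, F. Bonchi, L. V. S. Lakshmanan, W. Lu. Revenue maximization in incentivized social advertising. *PVLDB* 10(11), 2017. arXiv:1612.00531.

[2] K. Han, B. Wu, J. Tang, S. Cui, C. Aslay, L. V. S. Lakshmanan. Efficient and effective algorithms for revenue maximization in social advertising. *SIGMOD*, 2021.

[3] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

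[4] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

[5] N. Barbieri, F. Bonchi, G. Manco. Topic-aware social influence propagation models. *ICDM*, 2012.

[6] A. Abboud, V. Vassilevska Williams, J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter. *SODA*, 2016. arXiv:1506.01799.

[7] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[8] A. Beck, M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31(3), 2003.

[9] K. Lakhotia, D. Kempe. Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185.

[10] B. Peng. Dynamic influence maximization. arXiv:2110.12602.

[11] W. Chen, T. Lin, C. Yang. Real-time topic-aware influence maximization using preprocessing. arXiv:1403.0057.

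[12] W. Chen, T. Lin, Z. Tan, M. Zhao, X. Zhou. Robust influence maximization. *KDD*, 2016.

[13] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 1956.

[14] M. Dubiner, U. Zwick. Amplification and percolation. *FOCS*, 1992.

[15] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal* 28, 1949.

[16] C. Dwork, G. N. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
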